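\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem,style=definition]{definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\SRFE}[2]{D^{\tau}_{\mathrm{SRFE}}\left(#1\,\middle\|\,#2\right)}

\title{The Label Complexity of Mode-Seeking:\\ Sharp Thresholds for the Surprisal-R\'enyi Free Energy}
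\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Surprisal-R\'enyi Free Energy (SRFE) of order $\tau\in(0,1)$ connects the mode-seeking reverse Kullback--Leibler (KL) divergence to the mass-covering forward KL divergence. Evaluating it requires the probabilities of the target, but a classifier, or the student of a black-box teacher, sees only sampled labels. We determine how well SRFE can be minimized from such labels. Suppose there are $C$ classes, $M$ candidate models, and $C^b\log M$ training inputs with $C^a$ labels each, where $b>0$ and $a\neq1$. As $C$ grows, the best factor within which a learner can approximate the SRFE risk of the best candidate is
\[
\max\left\{1,\ \frac{1}{\tau\bigl(1+(1-\tau)\,a\,\one\{a>1\}\bigr)},\ \frac{1-\tau}{\tau(a+b)}\right\}.
\]
A learner that must return a single smoothed candidate achieves no finite factor when $a<1$, and its optimal factor is $\max\{1,1/(a\tau)\}$ when $a>1$. Above these thresholds the additive error is polynomially small in $C$. Below them it has order $\log C$, as for uniform guessing. In particular, $C^{1/\tau\pm o(1)}$ labels per input are necessary and sufficient to minimize SRFE. The optimal learners use cross-entropy when there are fewer labels per input than classes, and SRFE against the empirical label frequencies when there are more. Nothing is assumed about the teacher or the candidates, and the lower bounds hold even when labels are requested adaptively.
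\end{abstract}

\section{Introduction}

When a model class cannot represent a target distribution $P$, the training objective decides which parts of $P$ are kept. The forward KL divergence asks the model to cover all of $P$. The reverse KL divergence allows it to fit one part well and ignore the rest \citep{minka2005}. R\'enyi divergences provide the intermediate choices \citep{vanerven2014,liturner2016}. \citet{matsumoto2026} study the normalization that has the two KL divergences as its endpoints, call it the \emph{Surprisal-R\'enyi Free Energy} (SRFE), and use it as a loss for classification. They name distillation as a further application.

In these applications the probabilities of $P$ are often unavailable. A dataset records one label per input, or the votes of several annotators, and a black-box teacher returns samples. This causes no difficulty for the forward KL divergence, since cross-entropy (CE) is linear in $P$. The other objectives on the path have no such linear form. \citet{matsumoto2026} observe that SRFE against a one-hot label collapses to CE divided by $\tau$. They therefore smooth the labels, and they leave open how $\tau$ should depend on the dataset.

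This raises a question that precedes any choice of loss or smoothing rule: \emph{how many sampled labels does it take to optimize a mode-seeking objective?} We answer it for every $\tau\in(0,1)$, with matching upper and lower bounds. \Cref{tab:regimes} shows the answer when inputs are plentiful.

\begin{table}[htbp]
\centering
\caption{Optimal approximation factor for SRFE with $C$ classes and $C^a$ labels per input, given $C^b\log M$ inputs with $b\ge1-\tau$.}
\label{tab:regimes}
\begin{tabular}{lccc}
\toprule
 & $0\le a<1$ & $1<a<1/\tau$ & $a\ge1/\tau$\\
\midrule
Any learner & $\dfrac1\tau$ & $\dfrac{1}{\tau(1+(1-\tau)a)}$ & $1$\\[3mm]
Learner returning one smoothed candidate & $\infty$ & $\dfrac1{a\tau}$ & $1$\\[2mm]
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions}
We measure a learner by the factor $c$ in a guarantee of the form ``risk at most $c$ times the risk of the best candidate, plus $o(1)$.'' Our results are the following.
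\begin{enumerate}
\item We find the optimal factor as a function of the order, the number of labels per input, and the number of inputs. It jumps when the number of labels per input passes $C$ and reaches one at $C^{1/\tau}$ (\cref{sec:diagram}).
\item We show that, once $a>1$, minimizing SRFE against the empirical label frequencies is optimal among all rules that select one candidate (\cref{sec:selection}).
\item We give a multiplicative update with escort targets that is optimal among all learners (\cref{sec:aggregation}).
\item We prove matching lower bounds, which also cover learners that choose their queries adaptively (\cref{sec:lower}).
\end{enumerate}

\paragraph{Outline}
\Cref{sec:background} defines the learning problem. \Cref{sec:main} states and interprets the results, and \cref{sec:discussion} discusses their scope. Appendix~\ref{app:related} reviews earlier work, and Appendix~\ref{app:proofs} contains all proofs.

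\section{Background}\label{sec:background}

\paragraph{Notation}
Labels lie in $[C]=\{1,\dots,C\}$. We write $\Unif$ for the uniform distribution on $[C]$ and $\delta_y$ for a point mass. Logarithms are natural. The order $\tau\in(0,1)$ is fixed, and $\kappa=1-\tau$. Appendix~\ref{app:notation} lists the recurring symbols.

\begin{definition}[SRFE; \citealp{matsumoto2026}]
For probability vectors $p,q$ on $[C]$, let
\begin{equation}
F(p,q)=\sum_y p(y)^\tau q(y)^\kappa,\qquad \ell(p,q)=-\log F(p,q),\qquad \SRFE{p}{q}=\frac{\ell(p,q)}{\tau\kappa}.
\end{equation}
For $B\subseteq[C]$, $F_B(p,q)$ denotes the same sum restricted to $y\in B$.
\end{definition}

SRFE is the R\'enyi divergence of order $\tau$ divided by $\tau$, so all approximation factors below apply to both.

\paragraph{Learning from sampled labels}
A \emph{model} $Q$ assigns a probability vector $Q(\cdot\mid x)$ to each $x$ in a measurable input space $\gX$. The learner is given a class $\gQ=\{Q_1,\dots,Q_M\}$ with $M\ge2$. The input distribution $\mu$ and the \emph{teacher} $P$, which is an arbitrary model, are unknown. The risk of a model is
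\begin{equation}
L(Q)=\E_{X\sim\mu}\,\SRFE{P(\cdot\mid X)}{Q(\cdot\mid X)}.
\end{equation}
The data consist of $n$ independent inputs $X_t\sim\mu$, each with $k$ independent labels from $P(\cdot\mid X_t)$. We write $\tilde p_t$ for the empirical distribution of these $k$ labels. Ordinary classification is the case $k=1$.

\begin{definition}[Learners and selectors]
A \emph{learner} is a possibly randomized rule that maps the data to a model $\hat Q$. It is a \emph{selector} if its output always has the form $Q_J^\alpha:=(1-\alpha)Q_J+\alpha\,\Unif$, where $J\in[M]$ and $\alpha\in[0,1]$ may depend on the data.
\end{definition}

Any method that trains one model from the class is a selector, whatever its loss and however it smooths the labels.

\begin{definition}[Minimax excess risk]\label{def:excess}
Fix $a\ge0$, $b>0$, and $c\ge1$, and set $k=\lceil C^a\rceil$ and $n=\lceil C^b\log M\rceil$. Define
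\begin{equation}
\gE_c^{\mathrm{all}}(C)=\sup_{\gX,\gQ}\ \inf_{\hat Q}\ \sup_{\mu,P}\Bigl\{\E L(\hat Q)-c\min_{j\in[M]}L(Q_j)\Bigr\}.
\end{equation}
The outer supremum ranges over classes of every finite size, and the inner one over pairs with $\min_jL(Q_j)<\infty$. Restricting the infimum to selectors defines $\gE_c^{\mathrm{sel}}(C)$.
\end{definition}

Uniform guessing has risk at most $\tau^{-1}\log C$. An excess of order $\log C$ is therefore as large as possible.

\paragraph{Why existing guarantees do not apply}
For the forward KL divergence, mixtures achieve factor one with remainder $(\log M)/n$ from a single label per input \citep{yang2000,catoni2004}. For total variation and Hellinger distance, constant factors are achievable with sample sizes that do not depend on the alphabet \citep{birge2006,baraud2017,bousquet2019}. Those distances are bounded, and they barely distinguish an overlap $F=C^{-0.1}$ from an overlap $F=C^{-0.4}$. SRFE assigns these two a ratio of four. Small overlaps are typical when a model fits only a small part of its target, and such an overlap can consist entirely of labels that are rarely observed.

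\section{Label Complexity of the Surprisal-R\'enyi Free Energy}\label{sec:main}

Asymptotic notation refers to $C\to\infty$. Implied constants may depend on $\tau$, $c$, and the fixed exponents, but never on $M$, $\gX$, $\gQ$, $\mu$, or $P$.

\subsection{The Phase Diagram}\label{sec:diagram}

For $a\ne1$, define
\begin{equation}\label{eq:thresholds}
c_{\mathrm{all}}(a,b)=\max\left\{1,\ \frac1{\tau\bigl(1+\kappa a\one\{a>1\}\bigr)},\ \frac{\kappa}{\tau(a+b)}\right\},
\qquad
c_{\mathrm{sel}}(a)=\begin{cases}\infty,&a<1,\\ \max\{1,\frac1{a\tau}\},&a>1.\end{cases}
\end{equation}

\begin{restatable}[Optimal approximation factors]{theorem}{thmmain}\label{thm:main}
Let $a\ge0$, $a\neq1$, and $b>0$. For each $\star\in\{\mathrm{all},\mathrm{sel}\}$:
\begin{enumerate}
\item[(i)] if $c>c_\star$, then $\gE^\star_c(C)\le O(C^{-\delta})$ for some $\delta>0$;
\item[(ii)] if $1\le c<c_\star$, then $\gE^\star_c(C)\ge\Omega(\log C)$.
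\end{enumerate}
If $a>1/\tau$, the conclusion of (i) also holds at $c=1$.
\end{restatable}

\paragraph{Interpretation}
Inputs and labels per input are different resources. The last term of $c_{\mathrm{all}}$ depends only on the total number of labels, and it is inactive once $b\ge\kappa$. The middle term depends only on the number of labels per input, so no polynomial number of additional inputs can lower it.

At the Hellinger order $\tau=1/2$, with $b\ge1/2$, the factor $c_{\mathrm{all}}$ equals $2$ for all $a<1$. It drops to $4/3$ just above $a=1$ and then decreases to $1$ at $a=2$. For fixed $a$ and $b$, the factor $c_{\mathrm{all}}$ tends to one at the forward KL endpoint $\tau\to1$ and diverges at the reverse KL endpoint $\tau\to0$.

In distillation, the student may decide where to query the teacher. The same formulas govern that setting.

\begin{restatable}[Adaptive queries]{corollary}{corbudget}\label{cor:budget}
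Let $s>0$ and $s\ne1$. Suppose the learner knows $\mu$ and may request $\lceil C^s\log M\rceil$ independent labels in total, at adaptively chosen inputs. Then conclusions (i) and (ii) of \cref{thm:main} hold with the thresholds $c_{\mathrm{all}}(s,0)$ and $c_{\mathrm{sel}}(s)$.
\end{restatable}

In the worst case, a fixed budget is thus best spent on many labels for few inputs.

\subsection{Selection by Empirical SRFE}\label{sec:selection}

Both of our algorithms smooth the candidates by an amount $\eps=C^{-\delta}$ and leave the labels unsmoothed. The first is empirical risk minimization:
\begin{equation}\label{eq:erm}
\hat Q=Q^\eps_J,\qquad J\in\operatorname*{arg\,min}_{j\in[M]}\ \sum_{t=1}^n\SRFE{\tilde p_t}{Q^\eps_j(\cdot\mid X_t)}.
\end{equation}

\begin{restatable}[Empirical SRFE minimization]{theorem}{thmerm}\label{thm:erm}
Let $a>1$, $b>0$, $c\ge1$, and $c>1/(a\tau)$. For every sufficiently small fixed $\delta>0$, the selector in \cref{eq:erm} satisfies
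$\E L(\hat Q)\le c\min_jL(Q_j)+O(C^{-\delta})$.
\end{restatable}

\subsection{Aggregation with Escort Targets}\label{sec:aggregation}

Mixtures of candidates do strictly better when $a<1/\tau$. \Cref{alg:escort} adapts the Soft-Bayes update of \citet{orseau2017} by replacing the observed label with an escort distribution. It has a \emph{training order} $\omega$, which need not equal the order $\tau$ of the risk.

\begin{algorithm}[htbp]
\caption{Soft-Bayes with escort targets}\label{alg:escort}
\KwIn{Training order $\omega\in(0,1]$, smoothing $\eps=C^{-\delta}$, step size $\eta=C^{\delta-b}$}
$w_{1,j}\gets1/M$ for all $j\in[M]$\;
\For{$t=1,\dots,n$}{
$\hat Q_t\gets\sum_jw_{t,j}Q_j^\eps$ and $\hat q_t\gets\hat Q_t(\cdot\mid X_t)$\;
$r_t(y)\gets\tilde p_t(y)^\omega\hat q_t(y)^{1-\omega}\big/\sum_z\tilde p_t(z)^\omega\hat q_t(z)^{1-\omega}$ for all $y$\;
$U_{t,j}\gets\sum_yr_t(y)\,Q_j^\eps(y\mid X_t)/\hat q_t(y)$ for all $j$\;
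$w_{t+1,j}\gets w_{t,j}\,(1-\eta+\eta U_{t,j})$ for all $j$\;
}
\Return{$\hat Q=\frac1n\sum_{t=1}^n\hat Q_t$}
\end{algorithm}

By the escort gradient formula of \citet{matsumoto2026}, $-U_{t,j}/\omega$ is the derivative of the empirical SRFE of order $\omega$ with respect to the $j$th weight. The choice $\omega=1$ is CE training.

\begin{restatable}[Escort aggregation]{theorem}{thmagg}\label{thm:agg}
Let $a\ge0$, $b>0$, $c\ge1$, and $c>\kappa/(\tau(a+b))$. Assume one of the following:
\begin{enumerate}
\item[(i)] $\omega=1$ and $c\ge1/\tau$;
\item[(ii)] $\omega=\tau$, $a>1$, and $c>1/(\tau(1+\kappa a))$.
\end{enumerate}
For every sufficiently small fixed $\delta>0$, \cref{alg:escort} satisfies
$\E L(\hat Q)\le c\min_jL(Q_j)+O(C^{-\delta})$.
\end{restatable}

The proof considers one input at a time. Let $p$ be the teacher's vector at that input, and let $q$ and $\hat q$ be strictly positive vectors that represent a candidate and the current prediction. Let $\tilde p$ be the empirical distribution of independent labels $Y_1,\dots,Y_k\sim p$, and let the target $r$ be a probability vector determined by $\tilde p$. Put
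\begin{equation}\label{eq:gamma}
u(y)=\frac{q(y)}{\hat q(y)},\qquad U=\sum_yr(y)u(y),\qquad \Gamma=\frac1\eta\,\E\log(1+\eta U).
\end{equation}
The update forces the average of $\Gamma$ over the run to be at most $1+o(1)$ for every candidate. The next lemma converts a bound on $\Gamma$ into a comparison of overlaps.

\begin{restatable}[Amplification]{lemma}{lemamp}\label{lem:amp}
Let $0<\eps\le1/2$, $\pi\in[1/2,1]$, $W>0$, and $B\subseteq[C]$. Suppose that $8\eta\Gamma<\eps$ and that
$\Pr[\,r(y)\ge W\tilde p(y)\mid Y_1=y\,]\ge\pi$
for all $y\in B$ with $p(y)>0$. Then
\[
F_B(p,q)\le F(p,\hat q)^\tau\left(\frac{\Gamma}{(1-\eps)\pi W}\right)^{\tau\kappa}+\left(\frac{8\eta\Gamma}{\eps k}\right)^{\tau}.
\]
\end{restatable}

\paragraph{Where the exponents come from}
For CE we have $W=1$, which gives $F(p,q)\lesssim F(p,\hat q)^\tau$ and the factor $1/\tau$. The escort target amplifies a rarely observed label by about $W=(k/C)^\kappa/F(p,\hat q)$ or more. Smoothing keeps $F(p,\hat q)$ above roughly $C^{-\kappa}$, so $W\gtrsim F(p,\hat q)^{-a}$ when $a>1$. The exponent $\tau$ then improves to $\tau(1+\kappa a)$. The second term in the lemma accounts for mass that is too small to detect in the entire dataset, and it produces the last term of $c_{\mathrm{all}}$.

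\subsection{Lower Bounds}\label{sec:lower}

A tail of many small probabilities contributes much more to $F$ than a tail of the same mass concentrated in a few spikes. The main obstruction is that sampled labels cannot tell these apart while the spikes stay polynomially below $1/k$. Pooling many inputs reveals low-order moments of the probabilities, so the two tails must share those moments.

\begin{restatable}[Flat and spiky weights]{lemma}{lemmoments}\label{lem:moments}
For every $R\ge2$ and integer $d\ge1$, there are finitely supported distributions $\nu_{\mathrm{flat}}$ on $[1,dR]$ and $\nu_{\mathrm{spiky}}$ on $\{0\}\cup[R,dR]$ that have the same first $d$ moments and mean at most $2^d$.
\end{restatable}

\begin{restatable}[Lower bounds]{theorem}{thmlower}\label{thm:lower}
Fix $a\ge0$, $b,s>0$, and $c\ge1$. Consider learners that know $\mu$ and request labels at no more than $C^b$ inputs, with at most $\lceil C^a\rceil$ labels per input and at most $C^s$ labels in total. The inputs may be chosen adaptively or drawn independently from $\mu$. Assume one of the following:
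\begin{enumerate}
\item[(i)] $c<\kappa/(\tau s)$;
\item[(ii)] $c<1/\bigl(\tau(1+\kappa a\one\{a\ge1\})\bigr)$;
\item[(iii)] the learners are selectors, and either $a<1$ or $c<1/(a\tau)$.
\end{enumerate}
Then, for all large $C$, there is a class with $2\le M\le C$ on which every such learner has
$\E L(\hat Q)-c\min_jL(Q_j)\ge\Omega(\log C)$ for some $\mu$ and $P$.
\end{restatable}

\section{Discussion}\label{sec:discussion}

\Cref{thm:main} settles the statistical side of the question of how to choose $\tau$. Up to lower-order terms, the orders that can be minimized with factor one are those with
\[
\tau>\frac{\log C}{\log k}.
\]
Moving toward the reverse KL divergence therefore costs a number of labels per input that is exponential in $1/\tau$. With one label per input, no smoothing rule and no other loss gives a single trained candidate a finite worst-case factor. Among all learners in that setting, CE training of a mixture is already optimal for SRFE. With the teacher's probabilities in hand, empirical risk minimization over the smoothed candidates has factor one. This quantifies the value of soft labels \citep{hinton2015} for a mode-seeking objective: it takes about $C^{1/\tau}$ samples to replace one probability vector.

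These are worst-case statements about SRFE risk. They do not rule out that label-smoothed SRFE helps accuracy or calibration on a particular dataset. The algorithms take time linear in $M$, so the results concern information and not computation. We have not resolved the critical window $k=C^{1+o(1)}$, nor the case in which $n/\log M$ grows faster than every power of $C$.

\appendix

\section{Notation}\label{app:notation}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$\tau$, $\kappa$ & Order of SRFE, and $1-\tau$\\
$C$, $M$ & Numbers of classes and of candidates\\
$k$, $n$ & Labels per input, $\lceil C^a\rceil$, and inputs, $\lceil C^b\log M\rceil$\\
$c$ & Approximation factor\\
$F$, $\ell$, $L$ & Overlap (Chernoff coefficient), its negative logarithm, and SRFE risk\\
$\tilde p$, $r$ & Empirical label distribution and training target\\
$\eps$, $\eta$ & Smoothing $C^{-\delta}$ and step size $C^{\delta-b}$\\
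$\Lambda$, $K$ & $1+\log(C/\eps)$ and $\eps^{-3}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}\label{app:related}

\paragraph{Approximation factors in density estimation}
The formulation in terms of an optimal factor, and the distinction between selecting a candidate and returning an arbitrary distribution, follow \citet{bousquet2019}. They show that the two factors are $3$ and $2$ in total variation. Constant factors in Hellinger distance come from robust tests and $\rho$-estimators \citep{birge2006,baraud2017}, and \citet{modak2025} prove a lower bound on the factor for two hypotheses. The lower bounds of \citet{bousquet2019} and \citet{modak2025} hide random spikes below the resolution of the sample, and we use the same idea. These works treat bounded distances and samples from one distribution. Our subject is how the factor for an unbounded objective varies with the number of classes and with repeated labels.

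For sequence models, \citet{rohatgi2025} and \citet{xu2026} study the effect of the horizon under misspecification, in Hellinger distance and forward KL divergence respectively. \citet{liu2026} give guarantees and limits for reverse-KL policy distillation.

\paragraph{Estimating functionals on large alphabets}
The closest precursor of the threshold $C^{1/\tau}$ is the theorem of \citet{acharya2017} that estimating the R\'enyi entropy of order $\tau<1$ of one distribution takes $C^{1/\tau\pm o(1)}$ samples. That problem amounts to estimating $\ell(p,\Unif)$. \citet{han2016} obtain minimax rates for estimating several divergences. Hardness of estimating a loss does not by itself imply hardness of minimizing it, as the forward KL divergence shows. Nor does it determine the factor achievable with fewer labels. Matching the moments of two priors is a standard method in this literature \citep{lepski1999,wuyang2016}, and \cref{lem:moments} is an instance of it.

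\paragraph{Mixtures and multiplicative updates}
For $k=1$, the update in \cref{alg:escort} is Soft-Bayes \citep{orseau2017}, a form of the Prod algorithm \citep{cesabianchi2007}. The telescoping bound on the weights comes from those works. The condition $\Gamma\lesssim1$ is a sampled counterpart of the inequality $\E_p[q/\hat q]\le1$ for forward KL projections onto convex sets \citep{li1999}. What we add is the comparison of R\'enyi overlaps in \cref{lem:amp} and its use with escort targets.

\section{Proofs}\label{app:proofs}

We first collect the elementary estimates. Each later subsection restates a result and proves it.

\subsection{Preliminary Bounds}

We use the following standard inequalities \citep{boucheron2013}. If $S$ is a sum of independent $[0,1]$-valued random variables, $t\in[0,1]$, and $m\ge\E S$, then
\begin{equation}\label{eq:chernoff}
\Pr[S\le(1-t)\E S]\le e^{-t^2\E S/2},\qquad \Pr[S\ge2m]\le e^{-m/3}.
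\end{equation}
If each of $A_1,\dots,A_M$ is an average of $n$ independent $[0,\Lambda]$-valued random variables, then
\begin{equation}\label{eq:hoeffding}
\E\max_j(\E A_j-A_j)\le\Lambda\sqrt{(\log M)/(2n)}.
\end{equation}
For probability vectors $p,q$, H\"older's and Jensen's inequalities give
\begin{equation}\label{eq:basic}
F_B(p,q)\le p(B)^\tau,\qquad \sum_yq(y)^\kappa\le C^\tau,\qquad \E F(\tilde p,q)\le F(p,q).
\end{equation}
Since $F(p,\cdot)$ is concave, $\ell(p,\cdot)$ and $L$ are convex.

\paragraph{Parameters of the upper bounds.}
Set $\eps=C^{-\delta}$, $\eta=C^{\delta-b}$, $\Lambda=1+\log(C/\eps)$, and $K=\eps^{-3}$. We first fix $\delta\in(0,b/2)$ small enough in terms of $\tau,a,b,c$, and then take $C$ large. In particular, $\Lambda=O(\log C)$ and
\begin{equation}\label{eq:params}
8\eta\Lambda\le\eps\le1/2.
\end{equation}
If $q(y)\ge\eps/C$ for all $y$, then $\sum_yp(y)^\tau\ge1$ implies
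\begin{equation}\label{eq:floor}
F(p,q)\ge(\eps/C)^\kappa\ge\eps C^{-\kappa},\qquad 0\le\ell(p,q)\le\kappa(\Lambda-1).
\end{equation}
Smoothing costs little, because $Q_j^\eps\ge(1-\eps)Q_j$:
\begin{equation}\label{eq:smoothing}
L(Q_j^\eps)\le L(Q_j)+O(\eps).
\end{equation}

\paragraph{Rare labels.}
Let $a>1$, and let $N_y=k\tilde p(y)$ be the label counts. Call the labels in $\gR=\{y:p(y)<K/k\}$ \emph{rare}. Let $\gA$ be the event that $\tilde p(y)\ge(1-\eps)p(y)$ for all $y\notin\gR$ and $N_y\le2K$ for all $y\in\gR$. By \cref{eq:chernoff} and a union bound,
\begin{equation}\label{eq:good}
\Pr[\gA^c]\le Ce^{-1/(3\eps)},
\end{equation}
which decays faster than every power of $C$. Also, $F_\gR(p,q)\le(CK/k)^\tau$ by \cref{eq:basic}. Hence
\begin{equation}\label{eq:small}
F_\gR(p,q)>\eps F(p,q)\quad\Longrightarrow\quad F(p,q)\le\eps^{-4}C^{-\tau(a-1)}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:erm}}

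\thmerm*

\begin{proof}
We show that for all $p$ and all $q\ge\eps/C$,
\begin{equation}\label{eq:sandwich}
\ell(p,q)\le\E\ell(\tilde p,q)\le c\,\ell(p,q)+O(\eps).
\end{equation}
The first inequality follows from Jensen's inequality and \cref{eq:basic}. For the second, write $F=F(p,q)$ and $\tilde F=F(\tilde p,q)$. If $F^c\le\eps C^{-\kappa}$, then $\tilde F\ge F^c$ always, by \cref{eq:floor}. We may therefore assume
\begin{equation}\label{eq:erm-floor}
C^{-\kappa}<F^c/\eps.
\end{equation}
Because $\ell(\tilde p,q)\le\Lambda$, events whose probability decays faster than every power of $C$ contribute $O(\eps)$ to its expectation.

\paragraph{Step 1: Rare labels contribute little.}
Suppose $F_\gR(p,q)\le\eps F$. On $\gA$, the other labels give $\tilde F\ge(1-\eps)^2F$. Since $c\ge1$, \cref{eq:sandwich} follows.

\paragraph{Step 2: Rare labels contribute substantially.}
Suppose $F_\gR(p,q)>\eps F$. Put $z=k^\tau F^c$ and
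\[
S=\sum_{i=1}^k\one\{Y_i\in\gR\}\min\{1,\,q(Y_i)^\kappa/z\}.
\]
We claim that $\E S\ge4K$. Assume otherwise, and split $\gR$ into $B_1=\{y\in\gR:q(y)^\kappa>z\}$ and $B_2=\gR\setminus B_1$. Then $p(B_1)<4K/k$ and $\sum_{B_2}pq^\kappa<4Kz/k=4Kk^{-\kappa}F^c$. By \cref{eq:basic} and H\"older's inequality,
\[
F_{B_1}(p,q)\le(4K/k)^\tau,\qquad
F_{B_2}(p,q)\le\Bigl(\sum_{B_2}pq^\kappa\Bigr)^\tau\Bigl(\sum_yq(y)^\kappa\Bigr)^\kappa\le\bigl(4KF^c(C/k)^\kappa\bigr)^\tau.
\]
\Cref{eq:erm-floor} gives $1/k\le C^{-\kappa a}\le(F^c/\eps)^a$ and $(C/k)^\kappa\le(F^c/\eps)^{a-1}$. Therefore
\[
\eps F<F_\gR(p,q)\le2\bigl(4K\eps^{-a}F^{ca}\bigr)^\tau\le8\eps^{-a-3}F^{ca\tau}.
\]
Since $ca\tau>1$, combining this with \cref{eq:small} yields
\[
1<8\eps^{-a-4}\bigl(\eps^{-4}C^{-\tau(a-1)}\bigr)^{ca\tau-1}.
\]
For small $\delta$ the right side tends to zero. This contradiction proves the claim.

By \cref{eq:chernoff}, $S\ge2K$ except with probability $e^{-K/2}$. On $\gA$ every rare label has $N_y^\tau\ge N_y/(2K)$. When both events hold,
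\[
\tilde F\ge\frac{k^{-\tau}}{2K}\sum_{y\in\gR}N_yq(y)^\kappa\ge\frac{k^{-\tau}zS}{2K}\ge F^c.
\]
This proves \cref{eq:sandwich}.

\paragraph{Step 3: Uniform convergence.}
Let $A_j=\frac1n\sum_t\ell(\tilde p_t,Q_j^\eps(\cdot\mid X_t))$ and $\bar A_j=\E A_j$. Averaging \cref{eq:sandwich} over the input gives
$\tau\kappa L(Q_j^\eps)\le\bar A_j\le c\tau\kappa L(Q_j^\eps)+O(\eps)$.
For every $j$, the inequality $A_J\le A_j$ and \cref{eq:hoeffding} give
\[
\E\bar A_J\le\bar A_j+\Lambda C^{-b/2}\le\bar A_j+O(\eps).
\]
Together with \cref{eq:smoothing}, this proves the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:amp}}

\lemamp*

\begin{proof}
Define
\[
\theta=\frac{\eps\pi k}{\eta W},\qquad m=\pi W\sum_{y\in B}p(y)\min\{u(y),\theta\}.
\]

\paragraph{Step 1: Bound the truncated mean.}
Let $m'=\min\{m,\eps\pi^2/\eta\}$, choose $\lambda\in[0,1]$ with $\lambda m=m'$, and put $v=\lambda\min\{u,\theta\}\one_B$. Consider
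\[
S=\frac Wk\sum_{i=1}^kv(Y_i),\qquad U'=\frac Wk\sum_{i=1}^kv(Y_i)\,\one\{r(Y_i)\ge W\tilde p(Y_i)\}.
\]
Clearly $0\le U'\le S$. Grouping equal labels shows that $U'\le\sum_yr(y)v(y)\le U$. The labels are exchangeable, so the hypothesis gives $\E U'\ge\pi\E S=m'$. Independence and $v\le\theta$ give
\[
\E S^2\le(\E S)^2+\frac{W\theta}k\E S=\frac{m'^2}{\pi^2}+\frac{\eps m'}\eta\le\frac{2\eps m'}\eta.
\]
Using $\log(1+t)\ge t-t^2/2$ for $t\ge0$, we obtain
\[
\Gamma\ge\frac1\eta\E\log(1+\eta U')\ge\E U'-\frac\eta2\E S^2\ge(1-\eps)m'.
\]
By assumption, $\Gamma<\eps/(8\eta)\le(1-\eps)\eps\pi^2/\eta$. Hence $m'=m$, and $m\le\Gamma/(1-\eps)$.

\paragraph{Step 2: Compare the overlaps.}
Let $B_1=\{y\in B:u(y)\le\theta\}$ and $B_2=B\setminus B_1$. Pointwise,
\[
p^\tau q^\kappa=(p^\tau\hat q^\kappa)^\tau\,(pu)^{\tau\kappa}\,q^{\kappa^2},\qquad\text{and}\qquad \tau+\tau\kappa+\kappa^2=1.
\]
H\"older's inequality therefore gives $F_{B_1}(p,q)\le F(p,\hat q)^\tau\bigl(m/(\pi W)\bigr)^{\tau\kappa}$. On the remaining set,
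\[
p(B_2)\le\frac m{\pi W\theta}=\frac{\eta m}{\eps\pi^2k}\le\frac{8\eta\Gamma}{\eps k},
\]
and $F_{B_2}(p,q)\le p(B_2)^\tau$. Adding the two bounds and using Step 1 completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agg}}

\thmagg*

\begin{proof}
Fix probability vectors $p$ and $q,\hat q\ge\eps/C$. Let $r\propto\tilde p^\omega\hat q^{1-\omega}$, and define $u,U,\Gamma$ by \cref{eq:gamma}. Write $F_0=F(p,\hat q)$ and $F_1=F(p,q)$. Steps 1 to 4 prove
\begin{equation}\label{eq:one-input}
\ell(p,\hat q)-c\,\ell(p,q)=\log\frac{F_1^c}{F_0}\le\kappa(\Gamma-1)+O(\eps),
\end{equation}
and Step 5 sums this inequality over the run.

\paragraph{Step 1: Remove the easy cases.}
If $\Gamma\ge\Lambda$, then \cref{eq:one-input} follows from \cref{eq:floor}. If $F_1^c\le F_0/e$, it follows from $\Gamma\ge0$. So assume
\begin{equation}\label{eq:hard}
\Gamma<\Lambda,\qquad F_1^c>F_0/e.
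\end{equation}
Then $8\eta\Gamma<\eps$ by \cref{eq:params}, as \cref{lem:amp} requires. By \cref{eq:floor} and $c\ge1$, we also have $F_1\ge e^{-1}\eps C^{-\kappa/c}$. Take $4\delta<\tau(a+b)-\kappa/c$, which is possible by the hypothesis on $c$. For large $C$, the second term in \cref{lem:amp} then satisfies
\begin{equation}\label{eq:undetected}
\left(\frac{8\eta\Gamma}{\eps k}\right)^\tau\le8\Lambda\,C^{2\delta-\tau(a+b)}\le\frac\eps2F_1.
\end{equation}
Since $\log\Gamma\le\Gamma-1$, it now suffices to prove
\begin{equation}\label{eq:goal}
F_1^c\le(1+O(\eps))\,F_0\,\Gamma^\kappa.
\end{equation}

\paragraph{Step 2: Cross-entropy targets.}
In case (i), $r=\tilde p$. Apply \cref{lem:amp} with $B=[C]$ and $W=\pi=1$. With \cref{eq:undetected}, it gives
\[
(1-\eps)F_1\le F_0^\tau\bigl(\Gamma/(1-\eps)\bigr)^{\tau\kappa}.
\]
Raising this to the power $1/\tau$ and using $F_1^c\le F_1^{1/\tau}$ proves \cref{eq:goal}.

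\paragraph{Step 3: Escort targets on rare labels.}
Now consider case (ii), where $r=\tilde p^\tau\hat q^\kappa/Z$ with $Z=F(\tilde p,\hat q)$. We show that
\begin{equation}\label{eq:rare-negligible}
F_\gR(p,q)\le\eps F_1.
\end{equation}
Fix $y\in\gR$ with $p(y)>0$ and condition on $Y_1=y$. Let $N'_z$ be the counts of the other $k-1$ labels, and let $Z'=\sum_z(N'_z/k)^\tau\hat q(z)^\kappa$. We have $\E N_y'\le K$, and $\E Z'\le F_0$ by Jensen's inequality. By Markov's inequality, with probability at least $1/2$ both $N_y=N_y'+1\le5K$ and $Z'\le4F_0$.

Put $g=k^{-\tau}\hat q(y)^\kappa$ and $g_0=k^{-\tau}(\eps/C)^\kappa$. Then $g\ge g_0$, and $g_0\le F_0$ by \cref{eq:floor}. Subadditivity of $t\mapsto t^\tau$ gives $Z\le Z'+g$. On the event just described,
\[
\frac{r(y)}{\tilde p(y)}=\frac{k\,g}{N_y^\kappa Z}\ge\frac k{5K}\cdot\frac g{4F_0+g}\ge\frac k{5K}\cdot\frac{g_0}{5F_0}=\frac{(\eps k/C)^\kappa}{25KF_0}.
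\]
Since $a>1$, \cref{eq:floor} gives $(k/C)^\kappa\ge C^{\kappa(a-1)}\ge(\eps/F_0)^{a-1}$. Thus \cref{lem:amp} applies with
\[
B=\gR,\qquad\pi=\frac12,\qquad W=\frac{\eps^{a+3}}{25F_0^a}.
\]
Writing $c_1=1/(\tau(1+\kappa a))$ and using \cref{eq:undetected}, we obtain
\[
F_\gR(p,q)\le100\Lambda\eps^{-a-3}F_0^{1/c_1}+\frac\eps2F_1.
\]
Suppose \cref{eq:rare-negligible} fails. Then $F_1\le200\Lambda\eps^{-a-4}F_0^{1/c_1}$, and \cref{eq:small} also applies. As $c>c_1$,
\[
F_1^c=F_1^{c_1}F_1^{c-c_1}\le F_0\,\bigl(200\Lambda\eps^{-a-4}\bigr)^{c_1}\bigl(\eps^{-4}C^{-\tau(a-1)}\bigr)^{c-c_1}.
\]
For small $\delta$ the multiplier of $F_0$ tends to zero, which contradicts \cref{eq:hard}. This proves \cref{eq:rare-negligible}.

\paragraph{Step 4: Escort targets on the remaining labels.}
Let $m=F_0^{-1}\sum_{y\notin\gR}p(y)^\tau\hat q(y)^\kappa u(y)$. By \cref{eq:rare-negligible} and H\"older's inequality,
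\begin{equation}\label{eq:frequent}
(1-\eps)F_1\le\sum_{y\notin\gR}p(y)^\tau\hat q(y)^\kappa u(y)^\kappa\le F_0\,m^\kappa.
\end{equation}
In particular $m>0$. On $\gA$ we have $U\ge(1-\eps)mF_0/Z$. We use $\log(1+t)\ge t/(1+t)$, then the Cauchy--Schwarz inequality and $\E Z\le F_0$:
\[
\Gamma\ge\E\left[\frac{\one_\gA}{\eta+Z/((1-\eps)mF_0)}\right]\ge\frac{\Pr[\gA]^2}{\eta+1/((1-\eps)m)}.
\]
By \cref{eq:good} and $\eta\Gamma<\eps/8$, rearranging gives
\[
\frac{\Gamma}{(1-\eps)m}\ge\Pr[\gA]^2-\eta\Gamma\ge1-\eps.
\]
So $m\le\Gamma/(1-\eps)^2$. Substituting into \cref{eq:frequent} and using $F_1^c\le F_1$ proves \cref{eq:goal}. This establishes \cref{eq:one-input} in both cases.

\paragraph{Step 5: Sum over the run.}
By the definition of $\hat q_t$, we have $\sum_jw_{t,j}U_{t,j}=\sum_yr_t(y)=1$. The weights therefore remain a probability vector, and $w_{n+1,j}\le1$ implies
\[
\sum_{t=1}^n\log(1-\eta+\eta U_{t,j})\le\log M\qquad\text{for every }j.
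\]
We have $1-\eta+\eta U\ge(1-\eta)(1+\eta U)$, and $\log(1-\eta)\ge-\eta-\eta^2$ for $\eta\le1/2$. Hence
\[
\frac1n\sum_{t=1}^n\left(\frac1\eta\log(1+\eta U_{t,j})-1\right)\le\eta+\frac{\log M}{\eta n}\le2\eps.
\]
Condition on $X_t$ and on the earlier examples, and apply \cref{eq:one-input} with $p=P(\cdot\mid X_t)$, $q=Q_j^\eps(\cdot\mid X_t)$, and $\hat q=\hat q_t$. The model $\hat Q_t$ is independent of $X_t$. Taking expectations and averaging over $t$ thus gives
\[
\frac1n\sum_{t=1}^n\E L(\hat Q_t)\le cL(Q_j^\eps)+O(\eps).
\]
Convexity of $L$ and \cref{eq:smoothing} finish the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moments}}

\lemmoments*

\begin{proof}
Lagrange interpolation at the nodes $0,R,\dots,dR$ gives numbers $\lambda_i$ with $f(1)=\sum_{i=0}^d\lambda_if(iR)$ for every polynomial $f$ of degree at most $d$. Explicitly, $\lambda_0=\prod_{l=1}^d(1-1/(lR))>0$, and for $i\ge1$,
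\[
|\lambda_i|=\frac1{iR}\prod_{\substack{1\le l\le d\\ l\ne i}}\frac{lR-1}{|l-i|R}\le\frac1{iR}\binom di.
\]
The measures $\delta_1+\sum_{\lambda_i<0}|\lambda_i|\delta_{iR}$ and $\sum_{\lambda_i>0}\lambda_i\delta_{iR}$ have the same moments of orders $0,\dots,d$. Their common mass is at least one, and their common first moment is at most $\sum_{i\ge1}\binom di\le2^d$. Normalizing them gives $\nu_{\mathrm{flat}}$ and $\nu_{\mathrm{spiky}}$, respectively.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\thmlower*

Each construction draws a random teacher for which one candidate is good, while the labels reveal almost nothing about which candidate it is.

\begin{proof}
Write $k=\lceil C^a\rceil$ and $\bar\ell=\min\{\ell,\log C\}$.

\paragraph{Step 1: Reduce to prediction without data.}
A construction specifies a set $I$ of input \emph{types}, of size bounded independently of $C$. For each $j\in[M]$ and $i\in I$, it specifies a probability vector $q_{j,i}$ and a finitely supported distribution $\Pi_{j,i}$ on probability vectors. Let $\Xi$ be a finite set with $|\Xi|\ge C^{2b+1}$, let $\mu$ be uniform on $\gX=I\times\Xi$, and put $Q_j(\cdot\mid i,\xi)=q_{j,i}$. To draw the teacher, pick $j$ uniformly and then draw $P(\cdot\mid i,\xi)\sim\Pi_{j,i}$ independently for all $(i,\xi)$.

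The learner's \emph{transcript} consists of its internal randomness, its queries, and the answers. We will verify the following condition in each construction.
\begin{quote}
(H) The conditional laws of the transcript given $j$ are within total variation distance $o(1)$ of each other, uniformly over $j$ and over learners.
\end{quote}
Given $j$ and the transcript, the teacher's vector at an unqueried input of type $i$ still has law $\Pi_{j,i}$. The queried inputs have $\mu$-mass $o(1)$. By (H), the transcript can be replaced by one that is independent of $j$, at a cost of $o(1)$ in total variation. Since $0\le\bar\ell\le\log C$, conditioning on this new transcript and on $\xi$ gives
\begin{equation}\label{eq:blind}
\tau\kappa\,\E\Bigl[L(\hat Q)-c\min_{j'}L(Q_{j'})\Bigr]\ge\inf_{(\hat q_i)}\E\,\bar\ell(p,\hat q_i)-c\,\E\,\ell(p,q_{j,i})-o(\log C).
\end{equation}
On the right, $j$ and $i$ are independent and uniform, and $p\sim\Pi_{j,i}$. The infimum ranges over fixed families of probability vectors. For selectors, it ranges only over the families $\hat q_i=(1-\alpha)q_{J,i}+\alpha\,\Unif$ with fixed $J$ and $\alpha$.

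If the inputs are drawn independently from $\mu$, one of them may repeat and so receive more than $k$ labels. This has probability at most $1/C$, and its effect on the expectation of $\bar\ell$ is absorbed in the error term. The left side of \cref{eq:blind} is an average over teachers, so it suffices to show that the right side is $\Omega(\log C)$.

Finally, $\bar\ell\ge-\log(F+1/C)$. For any $\phi\le1$, Jensen's inequality therefore gives
\begin{equation}\label{eq:jensen}
\E F(p,\hat q)=O(C^{-\phi})\quad\Longrightarrow\quad\E\,\bar\ell(p,\hat q)\ge\phi\log C-O(1).
\end{equation}

\paragraph{Step 2: An unobserved label, proving (i).}
Use one type, $M=C$, and $q_j=\delta_j$. Put $\beta=1/(C^s\log C)$. Under $\Pi_j$, let $p=(1-\beta)\delta_h+\beta\delta_j$, where $h$ is uniform on $[C]$. Each answer equals the label $h$ of the queried input except with probability at most $\beta$. The transcript can thus be coupled with one that does not depend on $j$, with failure probability at most $C^s\beta=o(1)$. So (H) holds.

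We have $\ell(p,q_j)\le\tau\log(1/\beta)$. For fixed $\hat q$, \cref{eq:basic} gives $\E F(p,\hat q)\le\E\hat q(h)^\kappa+\E\hat q(j)^\kappa\le2C^{-\kappa}$. By \cref{eq:jensen}, the right side of \cref{eq:blind} is at least $(\kappa-c\tau s-o(1))\log C$. This proves (i).

\paragraph{Step 3: Indistinguishable tails.}
In cases (ii) and (iii), the assumption $c\ge1$ forces $a<1/\tau$. Choose exponents $\gamma,\rho$ as follows:
\begin{equation}\label{eq:exponents}
\begin{cases}
\gamma=0,\quad 0<\rho<1-a,&\text{if }a<1,\\
\gamma=\kappa a,\quad 0<\rho<1-a\tau,&\text{if }1\le a<1/\tau.
\end{cases}
\end{equation}
In both cases,
\[
\zeta:=1+\gamma-a-\rho>0,\qquad 0<\phi:=\tau\gamma+\kappa\rho<\kappa.
\]
Fix an integer $d$ with $\zeta d>b+1$. Put $R=C^\rho$ and $v_0=2^{-d-3}C^{-1-\gamma}$, and take the two distributions of \cref{lem:moments}. Their supports and means give
\begin{equation}\label{eq:tau-moments}
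\E_{\mathrm{flat}}V^\tau\le2^d,\qquad\E_{\mathrm{spiky}}V^\tau\le2^dR^{-\kappa}.
\end{equation}

For $G\subseteq[C]$, define a distribution $\Pi(G)$ on probability vectors as follows. Draw independent weights $V_y$, flat for $y\in G$ and spiky for $y\notin G$. If $v_0\sum_yV_y>1/2$, \emph{reset} all weights to one. Independently, draw a label $h$ from a distribution that does not depend on $G$. Set
\begin{equation}\label{eq:teacher}
p(y)=v_0V_y+\Bigl(1-v_0\sum_zV_z\Bigr)\one\{y=h\}.
\end{equation}
We always have $p(h)\ge1/2$, and $p(y)\ge v_0$ for $y\in G$. Before the reset, the variables $v_0V_y$ lie in $[0,C^{-a-\zeta}]$ and their sum has mean at most $1/8$. By \cref{eq:chernoff},
\begin{equation}\label{eq:reset}
\Pr\Bigl[v_0\sum_yV_y>1/4\Bigr]\le e^{-C^\zeta/24}.
\end{equation}

Let $\mathsf P_G$ be the law of $k$ labels drawn from a single $p\sim\Pi(G)$. Suppose $G$ and $G'$ differ only in the label $y$. Condition on $h$ and on the other weights, and assume $v_0\sum_{z\ne y}V_z\le1/4$. For large $C$ no reset occurs, whatever the value of $v=v_0V_y$. The teacher's vector is then $p_v=p_0+v(\delta_y-\delta_h)$, which is a probability vector for all $v\in[0,C^{-a-\zeta}]$.

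For $A\subseteq[C]^k$, let $f(v)=p_v^{\otimes k}(A)$. The $(d+1)$st derivative of $p_v^{\otimes k}$ is a sum of at most $k^{d+1}$ signed product measures, each of total mass at most $2^{d+1}$ in absolute value. Thus $|f^{(d+1)}|\le(2k)^{d+1}$. Since $k\le2C^a$, the function $f$ differs from its Taylor polynomial of degree $d$ at zero by at most $(4C^{-\zeta})^{d+1}/(d+1)!$ on this interval. That polynomial has the same expectation whether $V_y$ is flat or spiky. Changing one label at a time and using \cref{eq:reset}, we conclude that for \emph{all} $G,G'\subseteq[C]$,
\begin{equation}\label{eq:tv}
\mathrm{TV}(\mathsf P_G,\mathsf P_{G'})\le C\Bigl[(4C^{-\zeta})^{d+1}+e^{-C^\zeta/24}\Bigr]=o(C^{-b}).
\end{equation}

It follows that (H) holds whenever every $\Pi_{j,i}$ has the form $\Pi(G)$. Indeed, for each type draw $\lfloor C^b\rfloor$ independent lists of $k$ labels in advance, and assign the next unused list to each newly queried input of that type. The transcript is a function of these lists and the learner's randomness. By \cref{eq:tv}, changing $j$ changes the joint law of the lists by $|I|\,C^b\cdot o(C^{-b})=o(1)$.

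\paragraph{Step 4: A hidden flat group, proving (ii).}
Use one type, and let $h$ be uniform on $[C]$. Put $M=\lceil R^\kappa\rceil$, so that $2\le M\le C$. Choose disjoint sets $G_1,\dots,G_M\subseteq[C]$ of size $\lfloor C/M\rfloor$. Let $q_j$ be uniform on $G_j$, and let $\Pi_j=\Pi(G_j)$. Since $p\ge v_0$ on $G_j$,
\[
F(p,q_j)\ge(v_0|G_j|)^\tau,\qquad\text{so}\qquad\ell(p,q_j)\le\tau(\gamma+\kappa\rho)\log C+O(1).
\]
When no reset occurs, $p(y)^\tau\le\one\{y=h\}+(v_0V_y)^\tau$. A fixed label belongs to $G_j$ with probability at most $1/M\le R^{-\kappa}$. So \cref{eq:tau-moments} gives $\E V_y^\tau\le2^{d+1}R^{-\kappa}$ for the weights before the reset. For every fixed $\hat q$, \cref{eq:basic,eq:reset} now yield
\[
\E F(p,\hat q)\le\Bigl(\frac1C+2^{d+1}v_0^\tau R^{-\kappa}\Bigr)C^\tau+e^{-C^\zeta/24}=O(C^{-\phi}).
\]
By \cref{eq:jensen}, the right side of \cref{eq:blind} is at least
\[
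\bigl(\phi-c\tau(\gamma+\kappa\rho)-o(1)\bigr)\log C.
\]
If $a<1$, the leading coefficient is $\kappa\rho(1-c\tau)>0$. If $a\ge1$, it tends to $\kappa\bigl(1-c\tau(1+\kappa a)\bigr)>0$ as $\rho\uparrow1-a\tau$, so it is positive for a suitable fixed $\rho$. This proves (ii).

\paragraph{Step 5: One uncertain type per candidate, proving (iii).}
Let $M\ge2$ be a constant, $I=[M]$, and $h=1$. Define
\[
(q_{j,i},\Pi_{j,i})=\begin{cases}(\Unif,\ \Pi([C])),&i=j,\\(\delta_1,\ \Pi(\emptyset)),&i\ne j.\end{cases}
\]
If $i=j$, then $p\ge v_0$ everywhere and $F(p,q_{j,i})\ge(Cv_0)^\tau$. If $i\ne j$, then $F(p,q_{j,i})=p(1)^\tau\ge1/2$. Hence
\[
\E\,\ell(p,q_{j,i})\le\frac{\tau\gamma}M\log C+O(1).
\]
For any fixed $J$ and $\alpha$, the selector predicts $\Unif$ on inputs of type $J$. The event $i=J\ne j$ has probability $(M-1)/M^2$, and on this event $p\sim\Pi(\emptyset)$. For such $p$, \cref{eq:tau-moments,eq:reset} give
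\[
\E F(p,\Unif)\le C^{-\kappa}\bigl(1+2^dCv_0^\tau R^{-\kappa}\bigr)+e^{-C^\zeta/24}=O(C^{-\phi}).
\]
Apply \cref{eq:jensen} on this event and use $\bar\ell\ge0$ elsewhere. The right side of \cref{eq:blind} is then at least
\[
\frac1M\Bigl(\bigl(1-\tfrac1M\bigr)\phi-c\tau\gamma-o(1)\Bigr)\log C.
\]
If $a<1$, then $\gamma=0$ and the leading coefficient is positive for every $c$. If $a\ge1$, then $c\tau\gamma=ca\tau\kappa<\kappa$, while $\phi\to\kappa$ as $\rho\uparrow1-a\tau$. The coefficient is therefore positive for suitable fixed $\rho$ and $M$. This proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\thmmain*

\begin{proof}
For selectors, part (i) is vacuous when $a<1$ and follows from \cref{thm:erm} when $a>1$. For general learners, use \cref{thm:agg}(i) when $a<1$ and \cref{thm:agg}(ii) when $a>1$. If $a>1/\tau$, each of $1/(a\tau)$, $1/(\tau(1+\kappa a))$, and $\kappa/(\tau(a+b))$ is less than one. Both theorems then apply with $c=1$.

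For part (ii), the classes in \cref{thm:lower} have $M\le C$. For every $s>a+b$ and all large $C$, we then have $n\le C^{b+1}$ and $nk\le C^s$. Apply \cref{thm:lower} with $b+1$ in place of $b$ and with $s$ close to $a+b$. If $1\le c<c_{\mathrm{all}}$, its case (i) or (ii) holds. If $1\le c<c_{\mathrm{sel}}$, its case (iii) holds.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:budget}}

\corbudget*

\begin{proof}
The thresholds in \cref{eq:thresholds} are continuous on either side of $a=1$. For the upper bounds, choose $a<s$ close to $s$ and on the same side of one, and choose $0<b<s-a$. Then $nk=O(C^{a+b}\log M)$ is within the budget for large $C$, and \cref{thm:main}(i) applies.

For the lower bounds, choose $s'>s$ close to $s$ and on the same side of one. When $M\le C$ and $C$ is large, the budget is at most $C^{s'}$. Apply \cref{thm:lower} with all three exponents equal to $s'$.
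\end{proof}

\end{document}
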